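# A Trichotomy for Feedback Sets of Regular Families of Closed Walks in Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Even, Naor, Schieber and Sudan approximate the minimum feedback edge set (FES) of a directed graph within $O(\log n\log\log n)$, also when only the cycles through a distinguished set count as *interesting*. We determine how far this result extends. Label the edges, and call a closed walk interesting if it spells a word of a fixed regular language. There are exactly three cases, separated by a decidable condition. The integrality gap is bounded; or it lies between $\Omega(\log n)$ and $O(\log n\log\log n)$; or it is $n^{\Omega(1)}$, and the problem is equivalent to general directed multi-cut under randomized polynomial-time reductions that lose a constant factor. Our main construction is a lower bound for circular networks. For every fixed $J$, separating the source-sink pairs may cost $n^{\Omega(1/J^2)}$ times as much as fractionally covering all cycles through at most $J$ pairs. The ratio is not polylogarithmic for $J=o(\log n/(\log\log n)^2)$, and it is polylogarithmic once $J$ is a large enough multiple of $\log n\log\log n$. We also reduce the subset feedback problems to the ordinary ones, with a loss of $1+\varepsilon$ and a polynomial increase in size.

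## 1 Introduction

This paper concerns the limits of approximating feedback sets in directed graphs. The input to the FES problem is a directed graph with edge weights, and the goal is a lightest set of edges meeting all directed cycles. The FVS problem is its vertex analogue. Even, Naor, Schieber and Sudan [8] studied the variants SUBSET-FES and SUBSET-FVS, in which only the interesting cycles have to be met, namely those that visit a given set $X$.

Building on Seymour [14], they obtained the factor $O(\min\{\log\tau^*\log\log\tau^*,\log n\log\log n\})$ for all four problems, where $\tau^*$ is the fractional optimum. They also obtained the factor $O(\log^2|X|)$, which Even, Naor, Rao and Schieber [7] improved to $O(\log|X|\log\log|X|)$. Which other families of interesting cycles admit such bounds?

We answer this question for all families recognized by a finite automaton. Each edge carries a letter, and a closed walk is interesting if it spells a word of a fixed regular language $L$, which we may take to be closed under cyclic shifts. For FES and SUBSET-FES, closed walks and simple cycles give the same problem. In general, simple cycles do not admit any approximation unless P = NP, since detecting a simple cycle through two given edges is NP-complete [10].

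Call a word *repeatable* if infinitely many of its powers belong to $L$. We show that the bounds of [7, 8] hold if all but finitely many words of $L$ are repeatable. Otherwise the integrality gap is polynomial. For example, the bounds hold for closed walks that use distinguished edges at least ten times, or an odd number of times. They fail for "between one and ten times" and for "an odd number of times or exactly twice". No regular family has an intermediate gap such as $\Theta(\log^2 n)$ or $2^{\Theta(\sqrt{\log n})}$.

The lower bound comes from multi-cuts. In the *circular networks* of [8], each sink has an undeletable *return edge* to its source. A fractional solution that covers all cycles through return edges can be rounded with polylogarithmic loss. Covering only the cycles with one return edge is the general directed multi-cut problem. For that problem, Chuzhoy and Khanna [6] proved a gap of $\widetilde\Omega(n^{1/7})$, and Bodwin and Samborska [4] proved an upper bound of $n^{1/3+o(1)}$.

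One might hope that covering the cycles with at most two, or at most a hundred, return edges already suffices for separating the pairs cheaply. We show that it does not. The number of return edges that must be considered is $\log n$, up to powers of $\log\log n$. We know of no earlier polynomial lower bound even for two return edges. This construction also lets us classify the relaxed problem in which the algorithm competes against a solution for a larger regular family.

Deleting edges to destroy all walks of a regular language, not necessarily closed, is known as resilience of regular path queries [1, 3]. Those works study exact solvability. Closest in spirit to our lower bound is a result of Guruswami and Lee [12]. They prove constant-factor hardness for a relaxed FVS problem, in which the benchmark solution meets only the cycles of length $O(\log n/\log\log n)$. The sources of our techniques are given where they are used.

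Our results are the following.

1. A reduction from the subset problems to FVS that loses a factor $1+\varepsilon$ and increases the size polynomially. Thus a better polylogarithmic factor for FVS would carry over to the subset problems, up to a constant (§2).
2. A randomized reduction from general directed multi-cut to circular networks in which the benchmark solution covers all cycles with at most $J$ return edges. It gives the lower bounds stated in the abstract (§3).
3. An algorithm achieving the factors of [7, 8] for every regular family with finitely many non-repeatable words (§4).
4. The trichotomy. In its third case, no factor $2^{\log^{1-\varepsilon}n}$ is achievable in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (§5).

## 2 The problems and two reductions

Graphs are directed and may have parallel edges. The *size* $n$ of a graph is its number of vertices and edges. Each weight $c(e)$ is a positive integer or $\infty$. Edges of infinite weight are called *blackout* edges and cannot be deleted. In all our lower bounds they can be replaced by edges of large finite weight. We consider only feasible instances. Put $\rho(t)=\log_2(t+4)\cdot\log_2\log_2(t+4)$.

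Let the edges be labeled by letters of a finite alphabet $\Sigma$, and let $L\subseteq\Sigma^+$ be regular. An *$L$-walk* is a closed walk that spells a word of $L$ from some starting point. Closure under cyclic shifts preserves regularity and does not change the $L$-walks, so *all our languages are assumed closed under cyclic shifts*.

An *$L$-feedback set* is a set of edges meeting every $L$-walk. A fractional one assigns lengths $x(e)\ge0$, equal to zero on blackout edges, so that every $L$-walk has length at least $1$. Repeated edges are counted with multiplicity. Its cost is $\sum_e c(e)x(e)$. The two optima are denoted by $\tau_L$ and $\tau_L^*$.

Fix regular languages $L\subseteq K\subseteq\Sigma^+$. An $\alpha$-approximation for the problem $(L,K)$-FES is an $L$-feedback set of weight at most $\alpha\tau_K$. The *gap* is the supremum of $\tau_L/\tau_K^*$ over graphs of size at most $n$. For $K=L$ these are the usual notions. A word $w$ is *repeatable* if $w^j\in K$ for infinitely many $j$.

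Let $h:\Sigma^*\to M$ be a homomorphism onto a finite monoid such that $h(w)$ determines the membership of $w$ in $L$ and in $K$. One may take the transition monoid of a product automaton. Constants in statements about $L$ and $K$ may depend on these languages.

We use the following known results.

**Fact 1** ([7]; see also [8, 14]). *Suppose that we are given $k$ pairs of vertices and lengths of cost $\Phi$, with $\mathrm{dist}(u,v)+\mathrm{dist}(v,u)\ge1$ for each pair. One can find in polynomial time a set of edges of weight $O(\Phi\min\{\rho(\Phi),\rho(k)\})$ whose removal leaves no pair within one strongly connected component. Also, the integrality gaps of FVS and SUBSET-FES are $O(\rho(|V|))$ and $O(\rho(|X|))$, respectively.*

**Fact 2** ([6]). *For every $r\ge2$ there is a directed network with $r^{O(1)}$ edges and source-sink pairs whose minimum multi-cut is at least $r$ times its minimum fractional multi-cut. For every $\varepsilon>0$, directed multi-cut has no randomized polynomial-time $2^{\log^{1-\varepsilon}n}$-approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

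### 2.1 Reducing SUBSET-FES to FVS

The next lemma isolates the layering argument of Chuzhoy and Khanna [6].

**Lemma 3.** *Let $G$ have $m$ edges, and let $s\ne t$ be vertices. Suppose that none of the edge sets $F_1,\dots,F_{m+1}$ meets all paths from $s$ to $t$. Then there are a walk $e_1,\dots,e_\ell$ from $s$ to $t$ and indices $\theta_1<\dots<\theta_\ell$ with $e_j\notin F_{\theta_j}$ for all $j$.*

*Proof.* Let $R_\theta$ consist of the last edges of those walks from $s$ that admit such indices, all at most $\theta$. Thus $R_0=\emptyset$. Suppose that no edge of $R_{m+1}$ enters $t$.

For each $\theta$, take a path from $s$ to $t$ that avoids $F_\theta$. Its last edge is outside $R_{\theta-1}$, and its first edge outside $R_{\theta-1}$ belongs to $R_\theta$. Hence $|R_{m+1}|\ge m+1$, which is impossible. ∎

Consider a SUBSET-FES instance $G$ with $m$ edges. We may assume that $G$ has no loops. We may also assume that $X$ consists of edges, by replacing each distinguished vertex with its outgoing edges. Let $Z=\lceil(1+1/\varepsilon)m(m+1)\rceil$.

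Define a graph $G'$ with a vertex $e[\theta]$ of weight $c(e)$ for each edge $e$ and each *time* $\theta\in[Z]=\{1,\dots,Z\}$. Add the edge $e[\theta]\to f[\theta']$ if $f$ leaves the vertex that $e$ enters, and either $\theta<\theta'$ or $e\in X$.

**Theorem 4.** *An integral or fractional solution of cost $\Phi$ for $G$ gives a feedback vertex set of $G'$ of the same kind, of cost $Z\Phi$. A feedback vertex set $S$ of $G'$ gives, in polynomial time, a solution for $G$ of weight at most $(1+\varepsilon)c(S)/Z$.*

*Proof.* Some edge of every cycle of $G'$ does not advance the time. The cycle therefore projects to a closed walk of $G$ through $X$. So it suffices to give each $e[\theta]$ the value of $e$.

Conversely, let $F_\theta=\{e:e[\theta]\in S\}$. Suppose that some $e\in X$ lies on a cycle of $G-F_\theta$ for $m+2$ values of $\theta$, the largest being $\theta_0$. Apply Lemma 3 to the other $m+1$ values, from the head of $e$ to its tail. We obtain a path in $G'-S$ whose times are below $\theta_0$. The vertex $e[\theta_0]\notin S$ closes this path into a cycle, a contradiction.

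Thus at most $m(m+1)$ of the sets $F_\theta$ are infeasible, and at least $Z/(1+\varepsilon)$ are feasible. We output the lightest feasible one. ∎

The edge and vertex versions reduce to one another [8]. Hence all four problems of [8] have the same approximation factors and integrality gaps, up to a factor $1+\varepsilon$ and a polynomial change in size.

### 2.2 Reducing FES to every infinite family

**Lemma 5.** *Let $U\subseteq\Sigma^+$ be infinite and closed under cyclic shifts, and suppose that $h(w)$ determines whether $w\in U$. Then there are $z\in U$ and $y\in\Sigma^+$ with $h(zy)=h(z)$.*

*Proof.* A word $w\in U$ of length at least $|M|$ has two prefixes with the same image. Write $w=py_0s$, with $y_0$ nonempty and $h(py_0)=h(p)$. Let $y$ be a positive power of $y_0$ whose image is idempotent. Then $h(pys)=h(w)$, so $pys\in U$. Its shift $z=spy$ is as required. ∎

**Proposition 6.** *If $L$ is infinite, then FES reduces to $(L,K)$-FES. The reduction preserves integral and fractional solutions and their costs, and increases the size by a constant factor.*

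*Proof.* Apply Lemma 5 to $L$. Replace each edge by a path spelling $y$, followed by two parallel paths, one spelling $y$ and the other $z$. The first edge of this gadget inherits the weight, and the others are blackout edges.

Every closed walk of the new graph contains the weighted edges of some original cycle. Conversely, an original cycle with $\ell$ edges gives a closed walk that uses each of its weighted edges once and spells a shift of $zy^{2\ell-1}\in L$. ∎

## 3 A lower bound for circular networks

In a circular network, each pair $(s_i,t_i)$ has a blackout return edge $t_i\to s_i$. No other edge leaves $t_i$ or enters $s_i$. A *$J$-cycle* is a closed walk that traverses return edges at least once and at most $J$ times. Let $\tau_J$ and $\tau_J^*$ be the integral and fractional costs of covering all $J$-cycles. Both are nondecreasing in $J$, and $\tau_1$ is the minimum multi-cut of the network without its return edges.

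With $k$ pairs, Fact 1 gives $\tau_1\le\tau_\infty=O(\rho(k)\tau_\infty^*)$. In this section we construct networks in which $\tau_1$ is much larger than $\tau_J^*$.

### 3.1 Overview

We start with an arbitrary directed network $N$, with edge set $E$ of size $m$ and with $k$ pairs $s_i\ne t_i$. Let $\mathrm{OPT}$ and $\mathrm{OPT}^*$ be its integral and fractional multi-cut values. A multi-cut may leave a path from $s_1$ to $t_2$ and a path from $s_2$ to $t_1$. Together with the return edges, these form a $2$-cycle. We have to exclude such combinations without making multi-cuts cheaper.

First, we replace $N$ by many colored random copies, called *sheets*, which share edges. The sheets of any $J$ colors overlap in the pattern of a forest. Nevertheless, cutting nearly all sheets amounts to finding a multi-cut of $N$. This step follows the idea of random high-girth lifts, as in [9, 12].

Second, we lay out each sheet along lines in a lattice, in a direction determined by its color. Chuzhoy and Khanna [6] use such a labeling to confine a source-sink path to one direction. We choose the directions to be the vertices of a neighborly polytope, which confines a $J$-cycle to $J$ colors. The $J$-cycle then moves in a forest, so it must re-enter each sheet where it left it. This forces it to traverse a whole source-sink path of some sheet.

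The parameters are
$$\Delta=32m^2k^3,\qquad C=2J\Delta,\qquad Q=4C^J,\qquad Z=2\Delta .$$

### 3.2 Sampling the sheets

A *token* is an element $(e,j)$ of $E\times[Q]$, and its weight is $c(e)$. A *sheet* consists of a pair index $i\in[k]$, a color in $[C]$, and a function $\sigma:E\to[Q]$. It *contains* the tokens $(e,\sigma(e))$. The bipartite *incidence graph* joins each sheet to its tokens. A sheet is *open* for a set $S$ of tokens if $N$ has a path from $s_i$ to $t_i$ all of whose edges satisfy $(e,\sigma(e))\notin S$.

For each $i$, sample $32mk^2Q$ sheets, with independent uniform functions and colors. The total number $T$ of sheets satisfies $mT=\Delta Q$. Call a cycle of the incidence graph *bad* if its sheets have at most $J$ colors. As long as there is a bad cycle, discard one of its sheets.

**Lemma 7.** *The remaining sheets always satisfy (i), and with probability at least $3/4$ they satisfy (ii).*

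*(i) The sheets of any $J$ colors, together with the tokens, induce a forest.*

*(ii) Every set $S$ of tokens for which fewer than $Q$ sheets are open has $c(S)\ge Q\cdot\mathrm{OPT}/2$.*

*Proof.* Property (i) holds by construction.

A cycle of the incidence graph consists of $\ell\ge2$ distinct sheets and $\ell$ distinct tokens. A sheet contains two prescribed distinct tokens with probability at most $Q^{-2}$. The $\ell$ sheets have at most $J$ colors with probability at most $C^J(J/C)^\ell$. So the expected number of bad cycles is at most
$$\sum_{\ell\ge2}T^\ell(mQ)^\ell Q^{-2\ell}\,C^J(J/C)^\ell=C^J\sum_{\ell\ge2}2^{-\ell}=Q/8 .$$
With probability at least $7/8$, at most $Q$ sheets are discarded.

For a set $S$ of tokens, let $p_e$ be the fraction of the tokens of $e$ that lie in $S$. Let $F_S\subseteq E$ contain each $e$ independently with probability $p_e$. Let $\pi_i(S)$ be the probability that $F_S$ fails to separate pair $i$. A random sheet of index $i$ is open for $S$ with probability exactly $\pi_i(S)$.

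If $\pi_i(S)\ge1/(2k)$, then the expected number of open sampled sheets of index $i$ is at least $16mkQ$. By the Chernoff bound, fewer than $2Q$ are open with probability at most $\exp(-2mkQ)$. There are $k2^{mQ}$ choices of $i$ and $S$. So with probability at least $7/8$ this happens for none of them.

Assume that both events occur, and let $S$ be as in (ii). Fewer than $2Q$ sampled sheets are open for $S$, so $\pi_i(S)<1/(2k)$ for every $i$. Thus $F_S$ is a multi-cut with probability at least $1/2$. Its expected weight is $c(S)/Q$, and (ii) follows. ∎

### 3.3 Choosing the directions

**Lemma 8.** *There are vectors $u_1,\dots,u_C\in\mathbb Z^D$, with entries of absolute value at most $H$, that have the following property. Suppose that $\alpha,\beta\in\mathbb R_{\ge0}^C$, that $\beta$ has at most $J$ nonzero entries, and that*
$$\sum_a\alpha_a=\sum_a\beta_a,\qquad \sum_a\alpha_au_a=\sum_a\beta_au_a .$$
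*Then $\mathrm{supp}\,\alpha\subseteq\mathrm{supp}\,\beta$. One can take either $D=2J$ and $H=C^{2J}$, with explicit vectors, or $D=O(J\log C)$ and $H=1$.*

*Proof.* The first choice is the moment curve $u_a=(a,a^2,\dots,a^{2J})$, with the classical argument [11]. The polynomial $P(a)=\prod_{b\in\mathrm{supp}\,\beta}(a-b)^2$ has degree at most $2J$. Hence $\sum_a\alpha_aP(a)=\sum_a\beta_aP(a)=0$. Since $P$ is positive outside $\mathrm{supp}\,\beta$, the claim follows.

For the second choice we use a theorem on sparse recovery [2, 5]. There is a $\pm1$ matrix $A$ with $C$ columns and $O(J\log C)$ rows such that every $\beta$ with at most $J$ nonzero entries is the unique minimizer of $\|\alpha\|_1$ subject to $A\alpha=A\beta$. Let the $u_a$ be its columns. Our hypothesis gives $\|\alpha\|_1=\|\beta\|_1$, so $\alpha=\beta$. ∎

### 3.4 Constructing the network

Let $q=2J(Z+1)H+1$ and $Y=(\mathbb Z/q\mathbb Z)^D$. Every vertex of the new network $N'$ has a *time* in $\{0,\dots,Z+1\}$ and a *position* in $Y$. A *slot* is an element of $[Z]\times Y$. For each slot and each token, create a *token edge* with the weight of that token. Its endpoints are two new vertices with the time and position of the slot.

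For each remaining sheet $\sigma$, of index $i$ and color $a$, and for each $\xi\in Y$, create a *line*. The line has a new source at $(0,\xi)$, a new sink at $(Z+1,\xi+(Z+1)u_a)$, and a return edge from this sink to this source. It passes through the slots $(\theta,\xi+\theta u_a)$ for $\theta\in[Z]$. Write $e[\theta]$ for the edge of the token $(e,\sigma(e))$ in the slot of time $\theta$ on this line. The line has the following blackout edges, called *links*:

- from its source to the tail of $e[\theta]$, if $e$ leaves $s_i$;
- from the head of $e[\theta]$ to the tail of $f[\theta']$, if $\theta<\theta'$ and $f$ leaves the vertex that $e$ enters;
- from the head of $e[\theta]$ to its sink, if $e$ enters $t_i$.

Links of different lines are distinct edges, so every link has a well-defined sheet and color. The network $N'$ is circular. Since every link advances the time, $N'$ is acyclic without its return edges. Put $B=Z|Y|Q$, the number of token edges that come from one edge of $N$.

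**Lemma 9.** *We have $\tau_J(N')\le B\cdot\mathrm{OPT}$ and $\tau_J^*(N')\le B\cdot\mathrm{OPT}^*$.*

*Proof.* Take an integral or fractional multi-cut $x$ of $N$, and give the value $x(e)$ to every token edge that comes from $e$. We show that every $J$-cycle $W$ has length at least $1$.

Let $\alpha_a$ be the total advance in time along the links of color $a$ in $W$. Let $\beta_a$ be $Z+1$ times the number of return edges of color $a$ in $W$. Both are counted with multiplicity. Since $W$ returns to its initial time and position,
$$\sum_a\alpha_a=\sum_a\beta_a\le J(Z+1),\qquad \sum_a(\alpha_a-\beta_a)u_a\equiv0\pmod q .$$
Each coordinate of the last sum has absolute value less than $q$, so the sum is zero. By Lemma 8, the links of $W$ have at most $J$ colors.

In $W$, links alternate with token edges and return edges. The two links next to a return edge belong to the same line. Replace each link by its sheet and each token edge by its token, and merge the two occurrences of a sheet around each return edge. The result is a closed walk in the incidence graph. By Lemma 7(i), it lies in a forest.

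Start $W$ just after a return edge, and let $\sigma$ be the sheet of this edge and $i$ its index. Let $\lambda_0,\lambda_1,\dots$ be the links of $W$ that belong to lines of $\sigma$, in order. The link $\lambda_0$ leaves a source. Let $\lambda_\ell$ be the first of them that enters a sink. It exists because the last link of $W$ is such a link.

For $1\le j\le\ell$, the link $\lambda_{j-1}$ leads to an edge of some token $(e_j,\sigma(e_j))$. The projected walk leaves $\sigma$ through this token, and its next visit to $\sigma$ is at $\lambda_j$. In a forest, it must come back through the same token. Hence $\lambda_j$ starts at the head of an edge of that token.

By the definition of the links, $e_1,\dots,e_\ell$ is therefore a walk from $s_i$ to $t_i$ in $N$. The token edges that follow $\lambda_0,\dots,\lambda_{\ell-1}$ contribute $\sum_j x(e_j)\ge1$ to the length of $W$. ∎

**Lemma 10.** *If Lemma 7(ii) holds, then $\tau_1(N')\ge B\cdot\mathrm{OPT}/4$.*

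*Proof.* Let $F$ be a set of token edges meeting every $1$-cycle. In each slot, $F$ defines a set $S$ of deleted tokens.

The sheet of a line is open in at most $m$ slots of that line. Otherwise Lemma 3 would give a path from the source of the line to its sink that uses its links and avoids $F$.

For each sheet, exactly one of its lines passes through a given slot. So the number of open sheets, summed over all slots, is at most $mT|Y|=\Delta Q|Y|$. There are $2\Delta|Y|$ slots, so at least half of them have fewer than $Q$ open sheets. One of these has
$$c(S)\le\frac{2c(F)}{Z|Y|}=\frac{2Q\,c(F)}{B}.$$
Now apply Lemma 7(ii). ∎

The size of $N'$ is $|Y|Q\,C^{O(1)}$. The two choices in Lemma 8 give $|Y|=C^{O(J^2)}$ and $|Y|=C^{O(J\log C)}$, respectively.

**Theorem 11.** *(i) For all $J\ge1$ and $r\ge\max\{J,2\}$, there is a circular network of size $r^{O(J\min\{J,\log r\})}$ with $\tau_1\ge r\,\tau_J^*>0$.*

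*(ii) Fix $J$. Suppose that a polynomial-time algorithm finds, in circular networks, a set of weight at most $\alpha(n)\tau_J$ meeting all $1$-cycles, where $\alpha$ is nondecreasing. Then directed multi-cut has a randomized polynomial-time $8\alpha(n^{O(J^2)})$-approximation.*

*Both parts hold for networks that are acyclic without their return edges.*

*Proof.* For (i), let $N$ be the network of Fact 2 with gap $4r$. Then $C=r^{O(1)}$. Apply Lemmas 9 and 10 with the better choice of directions.

For (ii), use the moment curve. Then $N'$ is constructed in polynomial time, since bad cycles can be found by trying all sets of $J$ colors. By Lemma 9, the algorithm returns a set $F$ with $c(F)\le\alpha B\cdot\mathrm{OPT}$. Find the set $S$ from the proof of Lemma 10, and sample $F_S$.

Suppose that the two events in the proof of Lemma 7 occur. Then $F_S$ is a multi-cut with probability at least $1/2$. By Markov's inequality, its weight exceeds $4c(S)/Q$ with probability at most $1/4$, and $4c(S)/Q\le8\alpha\cdot\mathrm{OPT}$. We repeat the procedure and keep the lightest multi-cut found. ∎

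### 3.5 The threshold for a polylogarithmic ratio

**Corollary 12.** *For fixed $J$, the largest ratio $\tau_1/\tau_J^*$ among circular networks of size at most $n$ is $n^{\Omega(1/J^2)}$. If $J=o(\log n/(\log\log n)^2)$, this ratio eventually exceeds every fixed power of $\log n$.*

*Proof.* Apply Theorem 11(i). For the first claim take $r=n^{\gamma/J^2}$, with a small constant $\gamma>0$. For the second take $r=(\log n)^b$, with any fixed $b\ge1$. The size is then $2^{O(Jb^2(\log\log n)^2)}=n^{o(1)}$. ∎

The second range of $J$ is optimal up to a factor $O((\log\log n)^3)$, as we now show. A similar use of Seymour's bound is noted in [12].

**Proposition 13.** *There is a constant $\gamma$ such that every circular network with $k$ pairs satisfies $\tau_1=O(\rho(k)^2\log(2k)\,\tau_J^*)$ whenever $J\ge\gamma\rho(k)$.*

*Proof.* By monotonicity, assume that $J=\lceil\gamma\rho(k)\rceil$. Let $x$ be an optimal fractional cover of the $J$-cycles. Define a graph $\Gamma$ on $[k]$, with an edge $i\to j$ if some path from $s_i$ to $t_j$ without return edges has length less than $1/J$.

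The graph $\Gamma$ has no cycle with at most $J$ vertices. So the constant $1/J$ is a fractional feedback vertex set of each induced subgraph. If $\gamma$ is large enough, Fact 1 shows that each induced subgraph has an acyclic set containing at least half of its vertices. Hence $[k]$ splits into $O(\log(2k))$ acyclic classes.

Fix one class and keep only its return edges. Every cycle through them includes a path from some $s_i$ to some $t_j$, free of return edges, where $i\to j$ is not an edge of $\Gamma$. Thus $Jx$ covers all these cycles. By Fact 1, they can be cut at cost $O(J\rho(k)\tau_J^*)$. The union of these cuts over all classes meets every $1$-cycle. ∎

## 4 Approximating feedback sets of repeatable families

In this section we assume that only finitely many words of $L$ are not repeatable. Let $\ell_0\ge1$ bound their lengths. We are given a set $X$ of vertices that meets every $L$-walk. The choice $X=V$ is always allowed.

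The *product graph* $\widehat G$ has vertex set $V\times M$. Each edge $u\to v$ with label $a$ has a copy $(u,p)\to(v,p\,h(a))$ for every $p\in M$. Copies inherit labels, weights and lengths. The $K$-walks starting at $v$ correspond to the walks from $(v,1)$ to $\{v\}\times h(K)$. Shortest paths in $\widehat G$ therefore give a separation oracle, and an optimal fractional $K$-feedback set $x$ can be found in polynomial time.

Call the vertices of $X\times M$ *terminals*. For a subgraph $A$ of $\widehat G$ and $p,g\in M$, a *$(p,g)$-walk of $A$* is a walk in $A$ that starts in $X\times\{p\}$, ends at a terminal, and spells a word with image $g$. The algorithm is shown in Figure 1.

> **round**$(G,X,x)$
>
> 1. Select every edge of $G$ with $x(e)\ge1/\ell_0$.
> 2. Apply Fact 1 to $\widehat G$ with lengths $3x$, and to all pairs of terminals whose round-trip distance under $x$ is at least $1/3$. Select the resulting edges and remove them from $\widehat G$.
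> 3. For each strongly connected component $A$ left by Step 2, and all $p,g\in M$: if $A$ has no $(p,g)$-walk of length less than $1/3$, select a cut meeting all its $(p,g)$-walks.
> 4. Return the edges of $G$ that are selected or have a selected copy.

**Fig. 1.** The rounding algorithm.

To carry out Step 3, form the product of $A$ with a second copy of $M$. The $(p,g)$-walks become the walks from the set of vertices $((v,p),1)$ to the set of vertices $((v',pg),g)$, where $v,v'\in X$. We compute the distance between these two sets. If it is at least $1/3$, we take a minimum cut between them and project it to $A$.

**Theorem 14.** *The algorithm returns an $L$-feedback set of weight $O(\tau_K^*\min\{\rho(\tau_K^*),\rho(|X|)\})$.*

*Proof.* Step 1 costs at most $\ell_0\tau_K^*$. In Step 2, the lengths have cost $3|M|\tau_K^*$ and there are at most $|X|^2|M|^2$ pairs, so Fact 1 gives the stated bound. By the max-flow min-cut theorem, each cut of Step 3 weighs at most $3|M|\sum_{e\in A}c(e)x(e)$. The components are disjoint, so Step 3 costs at most $3|M|^4\tau_K^*$.

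Suppose that an $L$-walk $W$ survives. Start it at a vertex $v\in X$, and let $w\in L$ be its word. Since $W$ has length at least $1$ and survives Step 1, it has more than $\ell_0$ edges. So $w$ is repeatable. Choose $j\ge|M|$ with $w^j\in K$, and put $g=h(w)^j$.

The powers $h(w)^i$ with $i\ge|M|$ form a cyclic group. Let $\iota$ be its identity. Then $\iota g=g\iota=g$, and $g^r=\iota$ for some $r\ge2$.

The walk $W^j$ lifts to a walk from $(v,\iota)$ to $(v,g)$ in $\widehat G$. The walk $W^{j(r-1)}$ lifts to a walk from $(v,g)$ back to $(v,\iota)$. No edge of these lifts is selected. They therefore lie in one component $A$, and the first is an $(\iota,g)$-walk of $A$. Since Step 3 did not cut it, $A$ has an $(\iota,g)$-walk $P_1$ of length less than $1/3$. Say $P_1$ leads from $(v_1,\iota)$ to $(v_2,g)$.

By Step 2, any two terminals of $A$ are at distance less than $1/3$ in the original graph $\widehat G$. Take such a walk $P_2$ from $(v_2,g)$ to $(v,g)$, and such a walk $P_3$ from $(v,\iota)$ to $(v_1,\iota)$. The images $g_2,g_3$ of their words satisfy $gg_2=g$ and $\iota g_3=\iota$.

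The projections of $P_1,P_2,P_3$ to $G$ form a closed walk of length less than $1$. The image of its word is
$$gg_2g_3=gg_3=g\iota g_3=g\iota=g=h(w^j).$$
It is therefore a $K$-walk, contradicting the feasibility of $x$. ∎

## 5 The trichotomy

Let $U$ be the set of words of $L$ that are not repeatable. Membership of $w$ in $U$ is determined by $h(w)$, and can be computed from the eventually periodic sequence of its powers. So $U$ is an effectively given regular language, and its finiteness is decidable. The set $U$ is also closed under cyclic shifts, because a power of a shift of $w$ is a shift of the same power of $w$.

**Theorem 15.** *Let $L\subseteq K\subseteq\Sigma^+$ be fixed regular languages, closed under cyclic shifts. Exactly one of the following holds for $(L,K)$-FES.*

*(a) $L$ is finite. The gap is $O(1)$, and there is a polynomial-time constant-factor approximation.*

*(b) $L$ is infinite and $U$ is finite. The gap is $\Omega(\log n)$ and $O(\log n\log\log n)$. The bound of Theorem 14 is achieved in polynomial time, and FES reduces to the problem without loss.*

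*(c) $U$ is infinite. The gap is $n^{\Omega(1)}$. The problem and directed multi-cut reduce to one another by randomized polynomial-time reductions that lose a constant factor. For every $\varepsilon>0$, there is no polynomial-time $2^{\log^{1-\varepsilon}n}$-approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* (a) Let $\ell\ge1$ bound the lengths of the words of $L$. Take all edges of length at least $1/\ell$ in an optimal fractional $K$-feedback set.

(b) Combine Theorem 14 with Proposition 6 and the $\Omega(\log n)$ integrality gap of FES [14].

(c) Lemma 5 gives $z\in U$ and a nonempty word $y$ with $h(zy)=h(z)$. Let $J$ be the largest exponent with $z^J\in K$.

Take a circular network that is acyclic without its return edges. Replace each return edge by a path spelling $z$, and every other edge by a path spelling $y$. The first edge of each path inherits the weight, and the others are blackout edges. The size grows by a constant factor.

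Each closed walk of the new graph comes from a closed walk with some number $j\ge1$ of return edges. Up to a shift, it spells $zy^{i_1}\cdots zy^{i_j}$, whose image is $h(z^j)$. So every $1$-cycle gives an $L$-walk, and every $K$-walk comes from a $J$-cycle. Every $L$-feedback set thus meets all $1$-cycles, and
$$\tau_L\ge\tau_1,\qquad\tau_K\le\tau_J,\qquad\tau_K^*\le\tau_J^* .$$
Theorem 11 now gives the gap $n^{\Omega(1/J^2)}$ and the reduction from directed multi-cut. The hardness follows from Fact 2, applied with $\varepsilon/2$.

For the opposite reduction, take the graph $\widehat G$ with the pairs $((v,1),(v,p))$, for $v\in V$ and $p\in h(L)$. Here $p\ne1$, since $L$ does not contain the empty word. A multi-cut projects to an $L$-feedback set of no greater weight. The copies of a $K$-feedback set form a multi-cut whose weight is larger by a factor $|M|$. ∎

**Remark.** When $K=L$, one can replace $z$ by its highest power in $L$, so Theorem 11 is needed only for $J=1$. For general $K$, every $J$ is needed. For instance, let $L$ require exactly one distinguished edge, and let $K$ require between one and $J$.
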